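\documentclass[aps,pra,amsmath,amsfonts,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\DD{\mathcal{D}}
\def\tr{\operatorname{tr}}
\def\Str{\operatorname{Str}}

\begin{document}

\title{Crystallization of a weakly coupled supersymmetric non-linear sigma model in a constant source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a constant source always produces a constant field in Efetov's lattice sigma model of the unitary class, and prove that it does not. We work at small coupling $\beta$, with supersymmetry-breaking sources whose invariants scale as $I_B=\beta^\theta$, $1/2<\theta<1$, and $I_F,\Str J=O(\sqrt{I_B})$. In this regime, on any graph of bounded degree, the model is a hard-core lattice gas, up to corrections that we control uniformly in the volume. Although the coupling is ferromagnetic, translation invariance is therefore spontaneously broken on $\mathbb Z^d$, $d\ge2$, for real sources giving a large activity. The zeros of the generating function pinch the real axis, so that the Lee--Yang property of the zero-dimensional model is lost. On the Bethe lattice, we obtain the exact threshold in the limit $\beta\to0$.
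\end{abstract}

\maketitle

\section{Introduction}

Efetov's supersymmetric non-linear sigma model is the standard field theory of non-interacting disordered electrons \cite{EfetovBook,Mirlin}. On a lattice, it describes metallic grains connected by junctions of strength $\beta$, and its generating function reads
\begin{equation}
Z_V[J]=\int\prod_{x\in V}\DD Q_x\,\exp\Big(\frac\beta2\sum_{\langle xy\rangle}\Str(Q_xQ_y)+\sum_{x\in V}\Str(J_xQ_x)\Big).
\label{eq_Z}
\end{equation}
The coupling is ferromagnetic: it favors equal supermatrices on neighboring sites. The usual observables are derivatives of $Z_V$ at a supersymmetric source $J\propto\Lambda$, where $Z_V=1$ and $\langle Q_x\rangle=\Lambda$ for every lattice and every coupling.

Much less is known away from these sources. For a single site, $Z$ is an averaged ratio of spectral determinants \cite{AS}. Ran\c con and Balog \cite{RB} expressed it, for an arbitrary source, through three invariants $I_F$, $I_B$ and $i_1=(\Str J)^2$. They were motivated by the functional renormalization group, which requires finite sources, and they proposed constant sources on the chain and on the Bethe lattice as the next cases to study. M.~and T.~Shcherbina \cite{SS} derived the lattice model from block band matrices, and proved that a chain of $L$ sites has the zero-dimensional generating function when $\beta\gg L\ln^2L$ and $J=O(1/L)$. The classical solutions on the Bethe lattice \cite{Bethe} concern supersymmetric sources. The rigorous results of Refs.~\cite{SZ,DSZ} on $\mathbb Z^d$ concern simpler targets, for which the weight can be made positive. A breaking of an internal $U(1)$ symmetry has also been proposed \cite{AZ}.

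Any description by an effective potential takes for granted the answer to a question which, to our knowledge, has not been raised for generic sources: does a constant source produce a constant field? We show that it need not. Let $\beta$ be small, and consider real constant sources with
\begin{equation}
I_B=\beta^\theta,\quad \tfrac12<\theta<1,\qquad I_F,\ \Str J=O\big(\sqrt{I_B}\big),\qquad z\equiv\frac{I_F^2-i_1}{2I_B}\ge0 .
\label{eq_regime}
\end{equation}
We prove that, on all graphs of bounded degree, the free energy per site approaches that of the hard-core gas of activity $z$ as $\beta\to0$. On $\mathbb Z^d$ with $d\ge2$, for $z$ large and $\beta$ small but fixed, the model has two checkerboard states. The local density of states is close to $1/I_B$ on one sublattice and much smaller on the other. On the Bethe lattice of branching number $K$, the threshold for this order tends to $z_c=K^K/(K-1)^{K+1}$.

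The mechanism has a simple heuristic explanation, which the proofs do not use. For $i_1=0$, the source weights each disorder realization by $\prod_k(E_k^2+I_F^2)/(E_k^2+I_B^2)$, where the $E_k$ are the energy levels. A grain has a level within $I_B$ of zero with probability of order $I_B$, and then gains a factor $I_F^2/I_B^2$. Such a grain is a particle of activity of order $z$. Two resonant levels on adjacent grains are split by $\sqrt\beta\gg I_B$ and lose their gain, whereas second neighbors are split only by $\beta\ll I_B$. The hard core is thus the familiar repulsion between nearby localized levels \cite{Mott}.

Weak-coupling expansions in Mayer functions of supermatrices were developed by Yevtushenko and Ossipov \cite{YO} for the correlations of almost diagonal random matrices. Here the particles have a finite density and interact strongly, and we need bounds to all orders. The ordering of the pure hard-core gas is due to Dobrushin \cite{Dobrushin}, and its threshold on trees to Kelly \cite{Kelly}. We carry these results over to the sigma model with standard cluster and contour methods \cite{KP,PS,FV}.

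Section~\ref{sec_def} defines the model and rewrites it exactly as a lattice gas. Section~\ref{sec_calc} gives the generating function for constant sources. Section~\ref{sec_break} treats the ordered states and the zeros, and Section~\ref{sec_disc} discusses the scope of the results. The contour expansion is left to the Appendix.

\section{Generating function: definition, bounds and hard-core representation\label{sec_def}}

\subsection{Definition of the generating function}

We use the conventions of Ref.~\cite{RB}. The field is $Q=T\Lambda T^{-1}$, with $T\in U(1,1|2)/U(1|1)\times U(1|1)$ and $\Lambda={\rm diag}(1,1,-1,-1)$. Its rows carry advanced-retarded and Fermi-Bose indices in the order $(AF,AB,RF,RB)$, and $\Str=\tr_{FF}-\tr_{BB}$. The invariant Berezin measure $\DD Q$ is normalized by $\int\DD Q\,e^{\Str(\Lambda Q)}=1$.

Let $G$ be a graph with degrees at most $\Delta$, and $V$ a finite set of its sites. The first sum in Eq.~\eqref{eq_Z} runs over the edges touching $V$, with $Q_x=\Lambda$ for $x\notin V$. This is the boundary condition of ideal leads, and $V=G$ gives a closed sample. We take diagonal sources,
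\begin{equation}
J=\tfrac a2\,{\rm diag}(1,0,-1,0)+\tfrac b2\,{\rm diag}(0,1,0,-1)+\tfrac j4\,{\rm diag}(1,-1,1,-1),
\end{equation}
so that $a=I_F$, $b=I_B$ and $j=\Str J$. The zero-dimensional result of Ref.~\cite{RB} can then be written
\begin{equation}
Z_{\rm 0d}[J]=e^{a-b}\Big(1+uv\,\frac{1-e^{-2a}}{ab}\Big),\qquad u=\frac{a-b+j}2,\quad v=\frac{a-b-j}2 .
\label{eq_Z0}
\end{equation}
Our observable is the local density of states in the presence of the source,
\begin{equation}
\rho_V(x)=\tfrac12\big\langle (Q_x)^{AA}_{BB}-(Q_x)^{RR}_{BB}\big\rangle=-\partial_{b_x}\ln Z_V .
\end{equation}

From now on we fix $\theta\in(\frac12,1)$ and $M>0$, and set $b=\beta^\theta$. A source, possibly complex and site dependent, is \emph{admissible} if
\begin{equation}
|a_x|,\ |j_x|\le M\sqrt b,\qquad |b_x-b|\le b/2 .
\end{equation}
We write $z_x=(a_x^2-j_x^2)/2b_x$. A \emph{constant} source has $(a_x,b_x,j_x)=(a,b,j)$ at all sites, and activity $z$. Unless stated otherwise, the positive constants $C$ and $c$, and the meaning of ``small $\beta$'', depend only on $\Delta$, $\theta$ and $M$.

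\subsection{Integral over one site}

When its Grassmann variables are set to zero, $Q$ reduces to a matrix $Q_0$ with blocks
\begin{equation}
Q_F=\begin{pmatrix}\lambda_F&\mu_Fe^{i\phi_F}\\ \mu_Fe^{-i\phi_F}&-\lambda_F\end{pmatrix},\qquad
Q_B=\begin{pmatrix}\lambda&\mu e^{i\phi}\\ -\mu e^{-i\phi}&-\lambda\end{pmatrix},
\end{equation}
where $|\lambda_F|\le1\le\lambda$, $\mu_F=\sqrt{1-\lambda_F^2}$ and $\mu=\sqrt{\lambda^2-1}$. We use finitely many charts, all of the form
\begin{equation}
Q=e^{\xi}Q_0e^{-\xi},
\label{eq_chart}
\end{equation}
where $\xi$ is off-diagonal in the Fermi-Bose indices and is linear in four Grassmann variables, with bounded coefficients. In a given chart, $F_\alpha(Q_0)$ denotes the coefficient in $F(Q)$ of the Grassmann monomial $\alpha$, of degree $|\alpha|$.

For $\lambda>1$ we use Efetov's parametrization \cite{EfetovBook}. There $\xi={\rm diag}(\xi^A,\xi^R)$ with $\xi^s=\left(\begin{smallmatrix}0&\eta_s\\ \bar\eta_s&0\end{smallmatrix}\right)$, and
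\begin{equation}
\begin{split}
\DD Q&=\frac{d\lambda\,d\lambda_F}{(\lambda-\lambda_F)^2}\,\frac{d\phi\,d\phi_F}{4\pi^2}\,d^4\eta,\qquad \int d^4\eta\;\bar\eta_A\eta_A\bar\eta_R\eta_R=1,\\
\Str(JQ)&=a\lambda_F-b\lambda+(\lambda-\lambda_F)(u\,\bar\eta_A\eta_A+v\,\bar\eta_R\eta_R).
\end{split}
\label{eq_Efetov}
\end{equation}
This chart is singular at $\lambda=\lambda_F=1$. We therefore use it only after inserting a smooth cutoff $\chi(\lambda)$, equal to $0$ for $\lambda\le2$ and to $1$ for $\lambda\ge3$. The remainder $1-\chi$ has compact support. We cover this support by regular charts, in which $\xi$ runs over the odd matrices anticommuting with $Q_0$, and use a partition of unity. No Efetov--Wegner term arises in this way.

Consider the functional $\omega_x(F)=e^{b_x-a_x}\int\DD Q\,e^{\Str(J_xQ)}F(Q)$. We split it as
\begin{equation}
\omega_x(F)=F(\Lambda)+m_x(F)+r_x(F),
\label{eq_split}
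\end{equation}
where $m_x(F)$ is the ordinary integral of $F(Q_0)$, over all $Q_0$, against
\begin{equation}
dm_x=u_xv_x\,e^{a_x(\lambda_F-1)-b_x(\lambda-1)}\,d\Omega,\qquad d\Omega=d\lambda\,d\lambda_F\,\frac{d\phi\,d\phi_F}{4\pi^2}.
\end{equation}
The first two terms of Eq.~\eqref{eq_split} will be an empty site and a particle. For admissible sources $|u_x|,|v_x|\le C\sqrt b$, so that $|dm_x|\le Cb\,e^{-b\lambda/2}d\Omega$.

We need two properties of the rest $r_x$. First, the total mass of $m_x$ is the second term in the bracket of Eq.~\eqref{eq_Z0}, which gives the exact cancellation
\begin{equation}
r_x(1)=0 .
\label{eq_r1}
\end{equation}
Second, $r_x(F)$ is a sum of a bounded number of terms $\int F_\alpha\,d\sigma$, each of one of three kinds:
\begin{equation}
\begin{array}{cll}
\text{(i)}& |\alpha|\le4,&\sigma\text{ is supported in }\lambda\le3\text{ and }\int|d\sigma|\le C;\\[2pt]
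\text{(ii)}& |\alpha|=2,&|d\sigma|\le C\sqrt b\,\lambda^{-1}e^{-b\lambda/2}\,d\Omega;\\[2pt]
\text{(iii)}& |\alpha|=4,&|d\sigma|\le C\lambda^{-2}e^{-b\lambda/2}\,d\Omega .
\end{array}
\label{eq_kinds}
\end{equation}
To see this, expand $e^{\Str(JQ)}$ in $u$ and $v$ using Eq.~\eqref{eq_Efetov}. The term in $uv$ gives $\chi m_x$, the linear terms are of kind (ii), and the term of order zero is of kind (iii). The regular charts, the term $-(1-\chi)m_x$ and the term $-F(\Lambda)$ are of kind (i).

\subsection{Coupling between two sites}

Let $f=e^{\frac\beta2\Str(QQ')}$, with $Q$ and $Q'$ in any two of our charts. Define
\begin{equation}
L=\lambda\lambda',\qquad t=\sqrt{\beta L},\qquad D=\tfrac12\tr(Q_BQ_B')=D_0+\mu\mu'\big(1-\cos(\phi-\phi')\big),
\end{equation}
where $D_0=\lambda\lambda'-\mu\mu'$. One has $1\le D_0\le L$ and $D\le2L$. Since $|\tr(Q_FQ_F')|\le2$, the part of $f$ without Grassmann variables obeys
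\begin{equation}
0<f_\emptyset\le e^{-\beta(D-1)}\le e^{-\beta\mu\mu'(1-\cos(\phi-\phi'))}\le1 .
\label{eq_f0}
\end{equation}
We claim that for $\beta\le1$, and for every monomial $\alpha$ in the eight Grassmann variables of the two sites,
\begin{equation}
|(f-1)_\alpha|\le C\min(1,t)\,(1+t)^{|\alpha|/2}.
\label{eq_edge}
\end{equation}
For $|\alpha|=0$, this follows from $1-f_\emptyset\le\beta(1+D)\le3t^2$ and Eq.~\eqref{eq_f0}.

For $|\alpha|>0$, let $\mathcal N$ be the nilpotent part of $\frac12\Str(QQ')$. It contains only even degrees, and all its coefficients are $O(L)$. Those of degree two are in fact $O(\sqrt{LD})$. Indeed, each is a sum of supertraces of products of $Q_0$, $Q_0'$ and two bounded odd matrices, and there are two cases.

If $Q_0$ and $Q_0'$ are cyclically adjacent, the supertrace is bounded by a constant times the largest entry of $Q_0Q_0'$ or $Q_0'Q_0$. The entries of the $FF$ block are bounded. Those of the $BB$ block have squared modulus $D_0^2+2L(D-D_0)$ or $D_0^2-1+2L(D-D_0)$, which is at most $2LD$.

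If $Q_0$ and $Q_0'$ are separated on both sides by an odd matrix, one of them enters through its bounded $FF$ block. The supertrace is then $O(\lambda+\lambda')$, and $\lambda^2+\lambda'^2=1+2LD_0-D_0^2\le2LD$.

Now expand $f=f_\emptyset\,e^{\beta\mathcal N}$. A term with $k$ factors of degree two and $l$ factors of higher degree is bounded by
\begin{equation}
Ce^{-\beta D}\big(\beta\sqrt{LD}\big)^k(\beta L)^l=C(\beta D)^{k/2}e^{-\beta D}\,t^{k+2l}\le C't^{k+2l}.
\end{equation}
Since $1\le k+2l\le|\alpha|/2$, this proves Eq.~\eqref{eq_edge}. These bounds also show that the integral \eqref{eq_Z} converges and is analytic in admissible sources.

\subsection{Hard-core representation}

We insert Eq.~\eqref{eq_split} at every site, and call a site empty if the term $F(\Lambda)$ is chosen. An empty site acts on its neighbors exactly like a site outside $V$, and an edge between two such sites has $f=1$. The integral therefore factorizes over the connected components $X$ of the set $Y$ of non-empty sites:
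\begin{equation}
Z_V[J]=e^{\sum_{x\in V}(a_x-b_x)}\,\Xi(V),\qquad \Xi(V)=\sum_{Y\subset V}\ \prod_{X\text{ component of }Y}w(X).
\label{eq_Xi}
\end{equation}
Here $w(X)$ is obtained by applying $\bigotimes_{x\in X}(m_x+r_x)$ to the product of the $f_e$ over the edges $e$ touching $X$, with $Q=\Lambda$ outside $X$.

For a single site, the neighbors only shift $a_x$ and $b_x$ by $\beta\deg x$, to values $a'$ and $b'$. Equation~\eqref{eq_Z0} gives
\begin{equation}
w(\{x\})=u_xv_x\frac{1-e^{-2a'}}{a'b'}=z_x+O\big(\sqrt b+\varepsilon\big),\qquad\varepsilon\equiv\beta/b=\beta^{1-\theta}.
\label{eq_single}
\end{equation}

Let now $|X|\ge2$. We sum over the subset $X_r\subset X$ of sites carrying $r_x$. On each edge touching $X_r$, we write $f_e=1+(f_e-1)$ and expand, calling the edge \emph{active} if $f_e-1$ is chosen. By Eq.~\eqref{eq_r1}, only the terms in which every site of $X_r$ has an active edge survive. We then choose one of the terms \eqref{eq_kinds} at each $x\in X_r$, and distribute the variables of its monomial among the active edges at $x$. Altogether there are at most $C^{|X|}$ terms.

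In each term, we bound the active edges by Eq.~\eqref{eq_edge}. Each Grassmann variable then costs a factor $(1+t_e)^{1/2}$ on its edge. Each site of $X_r$ can also be assigned a factor $\min(1,t_e)^{1/2}$ from one of its active edges, since an edge has only two ends. With $N_y=1+b\lambda_y$, one has $t_{xy}^2\le\varepsilon\lambda_xN_y$, and so
\begin{equation}
(1+t_{xy})^{1/2}\le 2(1+\varepsilon\lambda_x)^{1/4}N_y^{1/4},\qquad
\min(1,t_{xy})^{1/2}\le\min(1,\varepsilon\lambda_x)^{1/4}N_y^{1/4}.
\end{equation}
A site $y$ receives at most $5\Delta$ factors $N_y^{1/4}$. For $y\notin X$ they are bounded, and for $y\in X$ they are absorbed by replacing $e^{-b\lambda_y/2}$ with $Ce^{-b\lambda_y/4}$. The integrals over the sites of $X_r$ are now decoupled. For the three kinds of terms, each is at most a constant times
\begin{equation}
\begin{split}
\text{(i)}&\quad\varepsilon^{1/4},\\
\text{(ii)}&\quad\sqrt b\int_1^\infty\frac{d\lambda}{\lambda}\big(1+\sqrt{\varepsilon\lambda}\big)e^{-b\lambda/4}\le C\big(\sqrt b\,|\ln b|+\sqrt\varepsilon\big),\\
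\text{(iii)}&\quad\int_1^\infty\frac{d\lambda}{\lambda^2}\big((\varepsilon\lambda)^{1/4}+\varepsilon\lambda\big)e^{-b\lambda/4}\le C\big(\varepsilon^{1/4}+\varepsilon|\ln b|\big).
\end{split}
\end{equation}
Because $\theta<1$, all of these are $O(\beta^c)$.

It remains to integrate over $X\setminus X_r$, where the edges that are left carry only $f_\emptyset$. Choose a maximal matching of the graph induced on $X\setminus X_r$, with $k$ edges, and use $f_\emptyset\le1$ on all other edges. An unmatched site contributes at most $C$. By Eq.~\eqref{eq_f0}, the angular average of $f_\emptyset$ is at most $C(\beta\mu\mu')^{-1/2}$. A matched pair therefore contributes at most
\begin{equation}
\frac C{\sqrt\beta}\Big(b\int_1^\infty\mu^{-1/2}e^{-b\lambda/4}\,d\lambda\Big)^2\le\frac{C'b}{\sqrt\beta}=C'\beta^{\theta-1/2},
\end{equation}
which is small because $\theta>\frac12$. This is how a ferromagnetic coupling produces a repulsion: two points far from the origin of the hyperbolic plane are typically much farther still from each other.

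Every site of $X$ has a neighbor in $X$. By maximality of the matching, every site is thus equal or adjacent to a matched site or to a site of $X_r$. Hence $|X_r|+2k\ge|X|/(\Delta+1)$, and we have gained a power of $\beta$ proportional to $|X|$.

Finally, the weights are real for real sources. In the rational parametrization of Ref.~\cite{RB}, conjugating the integrand amounts to conjugating the commuting coordinates, which preserves the measure. So each $\Xi(U)$ is real, and so is $w(X)=\sum_{U\subset X}(-1)^{|X\setminus U|}\,\Xi(U)$. We have proved the following.

\begin{theorem}\label{th_rep}
For small $\beta$ and admissible sources, the generating function is given exactly by Eq.~\eqref{eq_Xi}, with
\begin{equation}
|w(\{x\})-z_x|\le\delta,\qquad |w(X)|\le\delta^{|X|}\quad(|X|\ge2),\qquad\delta=C\beta^c .
\end{equation}
The weight $w(X)$ does not depend on $V$, and is an analytic function of the sources in $X$ alone. It is real for real sources, and invariant under the automorphisms of $G$ for constant sources.
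\end{theorem}

We may and do assume that $\delta\ge\sqrt b$.

\section{Calculation of the generating function\label{sec_calc}}

\subsection{Explicit form for constant sources}

Take a real constant admissible source with $z\ge0$. Let $P_V(z)=\sum_Iz^{|I|}$, where $I$ runs over the subsets of $V$ with no two adjacent sites. This is the partition function of the hard-core gas, also called the independence polynomial. It corresponds to weights $w_{\rm hc}$ equal to $z$ on single sites and to zero otherwise.

Write $w=w_{\rm hc}+w'$, and let $\Xi_s$ be built from the weights $w_{\rm hc}+sw'$, with $0\le s\le1$. Since $w'$ has no definite sign, we must exclude cancellations. We do so by an induction on ratios, in the manner of Ref.~\cite{ScottSokal}.

Let $\overline X$ be the union of $X$ and its neighbors. At most $(e\Delta)^k$ connected sets of size $k$ contain a given site, so for small $\beta$
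\begin{equation}
\sum_{X\ni x}|X|\,2^{|\overline X|}\,|w'(X)|\le C\delta\le\tfrac12 .
\label{eq_sum}
\end{equation}
Singling out the component that contains a site $x\in U$ gives
\begin{equation}
\Xi_s(U)=\Xi_s(U\setminus x)+z\,\Xi_s\big(U\setminus\overline{\{x\}}\big)+s\sum_{x\in X\subset U}w'(X)\,\Xi_s(U\setminus\overline X).
\label{eq_rec}
\end{equation}
We show by induction on $|U|$, starting from $\Xi_s(\emptyset)=1$, that
\begin{equation}
\Xi_s(U)\ge\tfrac12\,\Xi_s(U\setminus x)>0 .
\label{eq_pos}
\end{equation}
Removing sites one at a time, the induction hypothesis gives $0<\Xi_s(U\setminus\overline X)\le2^{|\overline X|}\,\Xi_s(U\setminus x)$. The second term of Eq.~\eqref{eq_rec} is thus non-negative. By Eq.~\eqref{eq_sum}, the third is at most half of the first in modulus, which proves Eq.~\eqref{eq_pos}. It follows that
\begin{equation}
|\partial_s\ln\Xi_s(V)|=\Big|\sum_{X\subset V}w'(X)\frac{\Xi_s(V\setminus\overline X)}{\Xi_s(V)}\Big|\le C\delta|V|,
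\end{equation}
and integrating over $s$ yields the generating function.

\begin{theorem}\label{th_W}
For small $\beta$, every real constant admissible source with $z\ge0$, and every finite $V$ in a graph with degrees at most $\Delta$, one has $Z_V[J]>0$ and
\begin{equation}
\Big|\ln Z_V[J]-\ln P_V\Big(\frac{I_F^2-i_1}{2I_B}\Big)\Big|\le C\beta^c\,|V| .
\end{equation}
\end{theorem}

\subsection{Solvable and intractable lattices}

The error per site does not depend on the volume, so known results on the hard-core gas apply directly. For a long chain,
\begin{equation}
\frac{\ln Z_V}{|V|}=\ln\frac{1+\sqrt{1+2(I_F^2-i_1)/I_B}}2+O\big(\beta^c+|V|^{-1}\big).
\end{equation}
On the triangular lattice, the free energy is given up to $O(\beta^c)$ by Baxter's solution of the hard hexagon model \cite{Baxter}.

No efficient formula should be expected on general graphs. Let $G$ be a cubic graph with $n$ sites, whose largest independent set has size $\nu\ge n/4$. For $z\ge1$ one has $z^\nu\le P_G(z)\le2^nz^\nu$. For small $\beta$, knowing $\ln Z_G$ within $\pm n$ therefore determines $\nu$ with relative error at most $12/\ln z$. Approximating $\nu$ on cubic graphs within some fixed relative error is NP-hard \cite{AK}. Hence there are a fixed coupling and a fixed real constant source for which computing $n^{-1}\ln Z_G$ within $\pm1$ is NP-hard.

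\section{Breaking of translation invariance\label{sec_break}}

\subsection{Hypercubic lattice}

Let $G=\mathbb Z^d$ with $d\ge2$, and $V_n=\{x:\sum_i|x_i|\le n\}$. We call a set $*$-connected if it is connected by steps of $\ell^\infty$ length one.

We use the cluster expansion in the following form \cite{KP}. Consider polymers with finite $*$-connected supports, at most $C_0^k$ of which have size $k$ and contain a given site. Overlapping polymers exclude each other, those at $\ell^\infty$ distance one may do so, and there is no other interaction. For each $\kappa>0$ there is $q(d,C_0,\kappa)>0$ with the following property. If the complex weights are bounded by $q^{\rm size}$, the partition function of any finite set of polymers equals $\exp\sum_{\mathcal C}\Phi(\mathcal C)$, where the sum runs over the clusters of these polymers. Each $\Phi(\mathcal C)$ is analytic in the weights of the polymers of $\mathcal C$ and depends on no others. Moreover,
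\begin{equation}
\sum_{\mathcal C\ni x}|\Phi(\mathcal C)|\,e^{\|\mathcal C\|}\le\kappa
\label{eq_KP}
\end{equation}
for every site $x$, where $\|\mathcal C\|$ is the size of the ($*$-connected) support of $\mathcal C$.

By Theorem~\ref{th_rep}, there is $z_f(d)>0$ such that this applies directly to Eq.~\eqref{eq_Xi}, with $\kappa=1$, when $\beta$ is small and all $|z_x|\le2z_f$. For $|z|\le z_f$, the sum over the clusters containing $x$ thus converges as $n\to\infty$, uniformly in $|b_x-b|\le b/2$. Hence $\rho_{V_n}(x)$ has a limit that does not depend on $x$.

At large activity, we expand instead around the two checkerboards $Y^+$ and $Y^-$, the sets of even and odd sites. The following statement is proved in the Appendix.

\begin{lemma}\label{lem}
For $d\ge2$ and $\kappa>0$, there is $\zeta_0(d,\kappa)\ge1$ with the following property. Let $w$ be translation invariant, with $w(\{x\})=\zeta\ge\zeta_0$ and $|w(X)|\le1$ for $|X|\ge2$. Let $\tilde w$ differ from $w$ only on sets containing a site $o\in V_n$, with $\tilde w(\{o\})=h\zeta$, $\frac13\le|h|\le3$, and $|\tilde w(X)|\le1$ for $|X|\ge2$. Put $h_s=h$ if $o\in Y^s$, and $h_s=1$ otherwise. Then $\Xi(V_n)\ne0$ and, for $s=(-1)^n$,
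\begin{equation}
\tilde\Xi(V_n)/\Xi(V_n)=h_s\,e^{E_n},\qquad|E_n|\le\kappa .
\label{eq_lem}
\end{equation}
The function $E_n$ is analytic in $\tilde w$, and converges uniformly as $n\to\infty$ at fixed parity. Its limit is unchanged when $\tilde w$ and $Y^s$ are translated together.
\end{lemma}

Take a real constant source with $z\ge\zeta_0+1$, and let $\tilde w$ be obtained by varying $b_o$ in the disc $|b_o-b|\le b/2$. By Theorem~\ref{th_rep}, $h=b/b_o+O(\delta)$, and the lemma applies for small $\beta$. Cauchy's estimate at $b_o=b$ gives $-b\,\partial_{b_o}h=1+O(\delta)$ and $|b\,\partial_{b_o}E_n|\le2\kappa$. Since $\rho_{V_n}(o)=1-\partial_{b_o}\ln\tilde\Xi(V_n)$, we find
\begin{equation}
\big|b\,\rho_{V_n}(o)-\mathbf 1_{o\in Y^s}\big|\le2\kappa+O(\delta).
\end{equation}
The derivative of $E_n$ converges along with $E_n$. Renaming $\kappa$, we obtain our main result.

\begin{theorem}\label{th_crystal}
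Let $d\ge2$ and $0<\kappa<\frac12$. There are $z_f(d)>0$ and $z_0(d,\kappa)$ such that the following holds for $\beta<\beta_0(d,\kappa,\theta,M)$ and every real constant admissible source. If $0\le z\le z_f$, then $\rho_{V_n}(x)$ converges to a limit independent of $x$. If $z\ge z_0$, then it converges to $\rho^+(x)$ along even $n$ and to $\rho^-(x)$ along odd $n$, with
\begin{equation}
\big|I_B\,\rho^\pm(x)-\mathbf 1_{x\in Y^\pm}\big|\le\kappa .
\end{equation}
The two limits are exchanged by every unit translation.
\end{theorem}

The second case occurs as soon as $M^2\ge2z_0$. The source is constant and the boundary condition is the uniform one, $Q=\Lambda$. Only the parity of the distant boundary selects the state.

\subsection{Zeros of the generating function}

Set $j=0$, and regard $Z_V$ as a function of complex $a$ at fixed $b>0$. In zero dimension,
\begin{equation}
4ab\,e^bZ_{\rm 0d}=e^a(a+b)^2-e^{-a}(a-b)^2 .
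\end{equation}
The two terms have equal modulus only for ${\rm Re}\,a=0$, so all zeros are imaginary. The compact sector taken alone is a classical Heisenberg ferromagnet, which has the same Lee--Yang property on every graph \cite{LY}. We now show that the full lattice model does not.

Let $z_1=\zeta_0(d,\frac18)+1$, $a_1=\sqrt{2z_1b}$ and $M=2\sqrt{z_1}$, and fix a small $\beta$. Put $\pi_n=\Xi(V_n\setminus0)/\Xi(V_n)$. At $a=a_1$, apply Lemma~\ref{lem} with $\tilde w(X)=hw(X)$ for $X\ni0$ and $|h-1|\le\frac12$. The left side of Eq.~\eqref{eq_lem} is then $\pi_n+h(1-\pi_n)$. Its derivative at $h=1$ gives
\begin{equation}
|\pi_n|\le\tfrac14\quad(n\text{ even}),\qquad|\pi_n|\ge\tfrac34\quad(n\text{ odd}).
\label{eq_pi}
\end{equation}

Suppose that the zeros of $\Xi(V_n)$ and $\Xi(V_n\setminus0)$ accumulate at no point of $[0,a_1]$ as $n\to\infty$. By compactness, some open rectangle around this segment, contained in $|a|<M\sqrt b$, is free of zeros for all large $n$. The logarithms defined near $a=0$ by the cluster expansion extend to this rectangle. They are $O(n^d)$ at $a=0$, and their real parts are at most $Cn^d$ by Theorem~\ref{th_rep}. By the Borel--Carath\'eodory inequality, they are $O(n^d)$ on a smaller rectangle around the segment.

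The analytic function $\ln\pi_n-\ln\pi_{n+1}$ is therefore $O(n^d)$ on the smaller rectangle. On a small disc around $a=0$, it is a sum over clusters that contain the origin and leave $V_n$, so it is at most $e^{-n}$ in modulus by Eq.~\eqref{eq_KP}. The two-constants theorem then bounds it at $a_1$ by $O(n^de^{-\omega n})$, for some $\omega>0$ independent of $n$. This contradicts Eq.~\eqref{eq_pi}. There are no zeros for $|z|\le z_f$, and no real admissible ones by Theorem~\ref{th_W}, which proves the following.

\begin{theorem}
Let $d\ge2$, $\Str J=0$ and $I_B=\beta^\theta$, with $\beta<\beta_0(d,\theta)$. There is a real $I_F^c>0$, with $z_f\le(I_F^c)^2/2I_B\le z_1$, such that every complex neighborhood of $I_F^c$ contains non-real zeros of $Z_{V_n}$ or of $Z_{V_n\setminus0}$ for arbitrarily large $n$.
\end{theorem}

\subsection{Bethe lattice}

Let $G$ be the tree of degree $K+1\ge3$, and take a real constant admissible source with $z>0$ fixed. Let $T_n$ be a branch with $n$ generations and top site $x$. Put $p_n=\Xi(T_n\setminus x)/\Xi(T_n)$ and $p_0=1$, so that $0<p_n\le2$ by Eq.~\eqref{eq_pos}.

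In Eq.~\eqref{eq_rec}, we remove the sites of $\overline X$ from the top down. Since $\Xi$ factorizes over connected components, this gives the exact recursion
\begin{equation}
\frac1{p_n}=1+zp_{n-1}^K+\mathcal E_n,\qquad\mathcal E_n=\sum_{x\in X\subset T_n}w'(X)\prod_yp_{n-k(y)},
\label{eq_Bethe}
\end{equation}
where $y$ runs over the descendants of $x$ in $\overline X$ and $k(y)\ge1$ is the depth of $y$. By Eq.~\eqref{eq_sum}, $|\mathcal E_n|\le C\delta$. Writing ${\rm osc}=\limsup-\liminf$, the same bound and dominated convergence give ${\rm osc}\,\mathcal E_n\le C\delta\;{\rm osc}\,p_n$.

Thus $p_n=\psi(p_{n-1})+O(\delta)$, with $\psi(p)=1/(1+zp^K)$. This decreasing map has a unique fixed point $p_*\in(0,1)$, where $|\psi'(p_*)|=K(1-p_*)$. The slope exceeds one exactly when $z>z_c=K^K/(K-1)^{K+1}$.

For $z<z_c$, the iterates of $\psi$ converge to $p_*$ \cite{Kelly}, uniformly on $[0,2]$ by monotonicity. For small $\delta$, the sequence $p_n$ then eventually stays in an interval where $|\psi'|\le k_0<1$. Equation~\eqref{eq_Bethe} gives ${\rm osc}\,p_n\le(k_0+C\delta)\,{\rm osc}\,p_n$, so $p_n$ converges.

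For $z>z_c$, choose $p'\in(p_*,1)$ with $\psi(\psi(p'))>p'$. For small $\delta$, the inequality $p_n\ge p'$ implies $p_{n+1}\le\psi(p')+C\delta<p_*$, and then $p_{n+2}\ge p'$. As $p_0=1$, all even terms are at least $p'$ and all odd terms are below $p_*$.

Finally, let $V_n$ be the ball of radius $n$ around a site $o$. The same computation gives $\Xi(V_n)/\Xi(V_n\setminus o)=1+(b/b_o)\,zp_n^{K+1}+O(\delta)$. The error is analytic in $|b_o-b|\le b/2$, and it converges uniformly if $p_n$ converges. Differentiating, we get
\begin{equation}
I_B\,\rho_{V_n}(o)=\frac{zp_n^{K+1}}{1+zp_n^{K+1}}+O(\delta),
\end{equation}
which locates the threshold.

\begin{theorem}
Fix $K\ge2$ and $z>0$ with $z\ne z_c$. Take a real constant admissible source of activity $z$, with $\beta<\beta_0(K,z,\theta,M)$. If $z<z_c$, then $\rho_{V_n}(o)$ converges as $n\to\infty$. If $z>z_c$, the values of $I_B\,\rho_{V_n}(o)$ for even $n$ exceed those for odd $n$ by at least a positive constant that depends only on $K$ and $z$.
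\end{theorem}

\section{Discussion\label{sec_disc}}

At weak coupling and in the regime \eqref{eq_regime}, the lattice sigma model is a hard-core gas whose activity is read off from the zero-dimensional generating function. Its three invariants enter, to leading order, only through $z$. The gas crystallizes in every dimension $d\ge2$. This is not the Anderson transition, since it requires a source that breaks the supersymmetry. The partly supersymmetric sources singled out in Ref.~\cite{RB} have $uv=0$, hence $z\to0$ when they are admissible, and they give a homogeneous $\rho$, as was expected there.

The transition does matter for functional methods, which explore all sources. Generic sources are natural for them, because the degeneracy of the Legendre transform found in Ref.~\cite{RB} occurs on the partly supersymmetric ones. Our results show that a flow evaluated only in constant fields would miss ordered states that are present at arbitrarily weak coupling, for sources of size $\beta^{\theta/2}$.

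We have not shown that there is a single transition on $\mathbb Z^d$, nor determined its order, and we have no result at large $\beta$. The level-splitting picture suggests that for $\ell/2<\theta<(\ell+1)/2$ the exclusion extends to graph distance $\ell$. It also suggests that at fixed coupling in the localized phase, the limit $I_B\to0$ is a gas of hard bodies whose size is the Mott length. These are conjectures. Only the case $\ell=1$ is proved here.

\appendix

\section{Contour expansion}

We prove Lemma~\ref{lem} by the Pirogov--Sinai method for complex weights \cite{PS}, in the geometric setting of Ref.~\cite{FV}, Chap.~7. The two phases are compared by a unit translation, as in Ref.~\cite{Dobrushin}. Distances in this Appendix are $\ell^\infty$ distances.

\emph{Contours.} Let $Y$ differ from $Y^s$ on a finite set. Call an edge frustrated if its ends are both empty or both occupied, and let $N_0$ and $N_1$ be the numbers of edges of these two types. Counting edges, the excess number of occupied sites is $(N_1-N_0)/2d$. The weight of $Y$, relative to the unmodified weight of $Y^s$, is thus
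\begin{equation}
\zeta^{(N_1-N_0)/2d}\prod_X\tilde w(X)\,\zeta^{-|X|}.
\label{eq_rel}
\end{equation}

A site is $\pm$-correct if $Y=Y^\pm$ on the cube of side three centered at it. Otherwise it is incorrect. A contour $\gamma$ is a $*$-connected component $\bar\gamma$ of the incorrect sites, together with $Y\cap\bar\gamma$. In each $*$-component $U$ of the complement of $\bar\gamma$, the sites at distance one from $\bar\gamma$ form a $*$-connected set (Ref.~\cite{FV}, App.~B.15). They are all correct, and therefore share a sign $s(U)$. The type of $\gamma$ is the sign of the unbounded component, and the other components form its interior. Configurations correspond one-to-one to families of contours at mutual distance at least two whose signs match.

Each frustrated edge, and each component $X$ with $|X|\ge2$, lies in a single contour. Hence Eq.~\eqref{eq_rel} is a product of contour weights $\varrho(\gamma)$, times $h_{s'}$ if $o$ is $s'$-correct. A component with $|X|\ge2$ has $k\le d|X|$ edges, and contributes at most $\zeta^{k/2d-|X|}\le\zeta^{-k/2d}$ in modulus. So every frustrated edge costs $\zeta^{-1/2d}$. The cube of an incorrect site contains a frustrated edge of the same contour, and an edge lies in at most $3^d$ cubes. Therefore
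\begin{equation}
|\varrho(\gamma)|\le3e^{-\tau|\bar\gamma|},\qquad\tau=\frac{\ln\zeta}{2d\,3^d}.
\end{equation}

\emph{Polymer form.} Let $U$ be a finite set with $*$-connected complement. Let $\mathcal Z^s(U)$ be the sum of the weights \eqref{eq_rel} over the configurations equal to $Y^s$ within distance two of $U^c$. We use $\tilde w$ if $o\in U$, and $w$ otherwise. Put $\Theta^s(U)=\mathcal Z^s(U)/h_s$ if $o\in U$, and $\Theta^s(U)=\mathcal Z^s(U)$ otherwise.

Fix the outermost contours. Each of their interior components $U'$ then contributes $\mathcal Z^{s(U')}(U')$. Multiply and divide by $\mathcal Z^s(U')$, and iterate. This shows that $\Theta^s(U)$ is the partition function of contours of type $s$, at distance at least two from $U^c$ and from each other, with weights
\begin{equation}
\mathcal K(\gamma)=\varrho(\gamma)\,h_s^{-\mathbf 1_{o\in\bar\gamma}}\prod_{U'}\frac{\mathcal Z^{s(U')}(U')}{\mathcal Z^s(U')}.
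\end{equation}

\emph{Induction.} We show that for large $\tau$, the denominators do not vanish and $|\mathcal K(\gamma)|\le e^{-\tau|\bar\gamma|/2}$. The induction is on the size of the interior of $\gamma$, for both types and for both $w$ and $\tilde w$. All contours inside a component $U'$, or inside a translate of it, have smaller interiors. For large $\tau$, the cluster expansion therefore applies to these regions, with $\kappa/4$ on the right side of Eq.~\eqref{eq_KP}. In particular the denominators are non-zero.

Replacing $w$ by $\tilde w$ affects only the clusters having a contour that contains or surrounds $o$. Such a cluster contains a site $o+k\hat e$ with $0\le k<\|\mathcal C\|$, where $\hat e$ is a fixed unit vector. For each of the two sets of weights, these clusters sum to at most $\frac\kappa4\sum_{k\ge0}e^{-k}\le\frac\kappa2$. Hence
\begin{equation}
\big|\ln\Theta^\pm_{\tilde w}(U')-\ln\Theta^\pm_w(U')\big|\le\kappa .
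\label{eq_mark}
\end{equation}

For the unmodified weights, translation invariance gives $\Theta_w^{-s}(U')=\Theta_w^s(U'+\hat e)$. A cluster allowed in exactly one of $U'$ and $U'+\hat e$ contains a site of $U'$ within distance two of $\bar\gamma$. There are at most $5^d|\bar\gamma|$ such sites in all the components together. Combining these estimates,
\begin{equation}
|\mathcal K(\gamma)|\le9\,e^{2\kappa}\,e^{-(\tau-5^d\kappa)|\bar\gamma|}\le e^{-\tau|\bar\gamma|/2}
\end{equation}
for $\tau$ large enough, depending only on $d$ and $\kappa$. This closes the induction, and Eq.~\eqref{eq_mark} now holds for all regions.

\emph{Conclusion.} Let $s=(-1)^n$. The lattice neighbors of $V_n$ are empty in $Y^s$. Extending $Y\subset V_n$ by $Y^s$ outside $V_n$ therefore only adds isolated sites.

Let $U_n$ be the set of sites within distance two of $V_n$. Its complement is connected. The sites within distance two of $U_n^c$ are exactly those outside $V_n$, because moving every coordinate of a site $x\notin V_n$ two steps away from zero leads out of $U_n$. It follows that
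\begin{equation}
\tilde\Xi(V_n)=\zeta^{|Y^s\cap V_n|}\,h_s\,\Theta^s_{\tilde w}(U_n).
\end{equation}
This gives Eq.~\eqref{eq_lem}, with $E_n=\ln\Theta^s_{\tilde w}(U_n)-\ln\Theta^s_w(U_n)$. The cluster series for $E_n$ is analytic in $\tilde w$. By Eq.~\eqref{eq_KP}, it converges uniformly to the same series over all clusters of type $s$ in $\mathbb Z^d$, which is translation covariant. This completes the proof.

\end{document}
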